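\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Forced colours and Hall's condition for the Shannon capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $I$ be an independent set in a finite graph $G$. Give its vertices distinct colours and try to extend this, by forced moves only, to a colouring of $G$ whose classes are cliques. We prove that if this process reaches a contradiction, after any number of moves, then the Shannon capacity $\Theta(G)$ is larger than $|I|$. More generally, $\Theta(G)=|I|$ if and only if every induced subgraph has Shannon capacity at most the number of colours that remain available to it. This extends the theorem of Bohman and Holzman (2003) from two colours to any number. The proof generalises Gao's product construction (2026) from two transversals to arbitrarily many.
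\end{abstract}

\section{Introduction}

All graphs in this paper are finite. We write $\alpha(G)$ for the independence number of $G$, and $\overline\chi(G)$ for the least number of cliques that cover its vertices. Shannon~\cite{shannon} defined the capacity $\Theta(G)=\sup_{k\geq1}\alpha(G^{\boxtimes k})^{1/k}$, where $G^{\boxtimes k}$ is the $k$th strong power, and showed that $\alpha(G)\leq\Theta(G)\leq\overline\chi(G)$. An independent set $I$ therefore attains the capacity whenever $|I|$ cliques cover $G$. For $|I|=2$ the converse is a theorem of Bohman and Holzman~\cite{bh}, with later constructions by Day and Johnson~\cite{dj} and Zhu~\cite{zhu}. In general the converse is false, as Lov\'asz showed that the Petersen graph has capacity~$4$~\cite{lovasz}.

The recent lower bounds for odd cycles come from a way of improving a given independent set in a higher power. It was found by Itty, Rosin, Carstensen and Reichman~\cite{itty}, made recursive by Gao~\cite{gao}, and developed by Buys, Polak and Zuiddam~\cite{bpz} and Tandon~\cite{tandon}. In the terminology of~\cite{bpz}, its input is a \emph{valid tuple}: a part $S$ of $I$ has two possible positions, called transversals, and no vertex of an auxiliary independent set is confusable with both. In another direction, Csonka and Simonyi~\cite{cs} proved that the complement of the Mycielskian of $K_k$ has capacity larger than~$k$.

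We show that one principle, valid for all graphs, accounts for these strict inequalities. Try to cover $G$ by $|I|$ cliques and keep, for each vertex, the list of cliques that it can still join. If $\Theta(G)=|I|$, then the lists satisfy Hall's condition, with Shannon capacity in place of cardinality, and they still do so after any sequence of forced moves. This holds although no cover need exist, and although a vertex whose clique is forced need not lie in any maximum independent set. In Section~\ref{sec:limits} we show that the principle fails if even one case distinction is allowed.

\section{Lists and the propagation theorem}

Two vertices are \emph{separated} if they are distinct and non-adjacent. Two words in a strong power are separated exactly when they are separated in some coordinate. A vertex $v$ \emph{avoids} a set $A$ if it is separated from every vertex of $A$, that is, if $v\notin N_G[A]$.

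A \emph{list system} on $G$ consists of a finite set $T$ of colours, a positive integer weight $\mu(t)$ for each $t\in T$, and a list $L(v)\subseteq T$ for each vertex $v$. We put $L(U)=\bigcup_{v\in U}L(v)$, and the weight of a set of colours is the sum of their weights. A \emph{copy} of the colour $t$ is an independent set of exactly $\mu(t)$ vertices, each of which has list $\{t\}$. The \emph{refinement} of $L$ is given by
\[
    L^+(v)=L(v)\setminus\{t\in T: v\text{ avoids some copy of }t\}.
\]

Let $I$ be a nonempty independent set and let $T$ be a partition of $I$ into nonempty blocks. We use the blocks as colours, with $\mu(S)=|S|$, and define
\[
    L_0(v)=\{S\in T: v\in N_G[S]\},\qquad L_{j+1}=L_j^+ .
\]
The lists only shrink, so they stabilise at a list system $L_\infty$.

The main case is the partition into single vertices, where we identify $T$ with $I$. The refinement then consists of \emph{forced moves}: once the list of $u$ is $\{s\}$, the colour $s$ is deleted from the list of every vertex separated from $u$. In this case $L_\infty$ can be computed in polynomial time.

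\begin{theorem}\label{thm:main}
Let $I$ be a nonempty independent set in $G$, with any partition into blocks. Then $\Theta(G)=|I|$ if and only if
\[
    \Theta(G[U])\leq\mu(L_\infty(U))\qquad\text{for every nonempty }U\subseteq V(G).
\]
In particular, if some list $L_\infty(v)$ is empty, then $\Theta(G)>|I|$.
\end{theorem}

The ``if'' direction is the case $U=V(G)$. The content of the theorem is the other direction.

\begin{example}
Let $G$ be the complement of the cycle on $\mathbb Z_{2m+1}$, where $m\geq2$, and let $I=\{0,1\}$, with singleton blocks. If no list became empty, the vertices $2,3,\ldots,2m$ would successively get the lists $\{0\},\{1\},\ldots,\{0\}$. But $0\notin L_0(2m)$. Hence $\Theta(G)>2$, which is the theorem of~\cite{bh}.
\end{example}

\begin{example}
Let $G$ be the complement of the Mycielskian of $K_k$, and let $I$ be the original $K_k$, with singleton blocks. The twin of $s\in I$ has list $\{s\}$, and the apex is separated from all twins. Its list becomes empty, so $\Theta(G)>k$, as shown in~\cite{cs}.
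\end{example}

\section{Proof of the propagation theorem}

A list system on $G$ induces one on $G^{\boxtimes k}$, with colour set $T^k$ and
\[
    \mu(t_1,\ldots,t_k)=\mu(t_1)\cdots\mu(t_k),\qquad
    L(v_1,\ldots,v_k)=L(v_1)\times\cdots\times L(v_k).
\]
We call $L$ a \emph{Hall system} if $|Z|\leq\mu(L(Z))$ for every $k\geq1$ and every independent set $Z$ in $G^{\boxtimes k}$. This property passes to induced subgraphs and to strong powers. A Hall system has no empty list. It also satisfies
\begin{equation}\label{eq:capacity}
    \Theta(G[U])\leq\mu(L(U))
\end{equation}
for every nonempty $U$, because $L(Z)\subseteq L(U)^k$ when $Z\subseteq U^k$. We will show that if $\Theta(G)=|I|$, then every $L_j$ is a Hall system.

\begin{lemma}\label{lem:start}
If $\Theta(G)=|I|$, then $L_0$ is a Hall system.
\end{lemma}

\begin{proof}
Let $Z$ be independent in $G^{\boxtimes k}$. The boxes $S_1\times\cdots\times S_k$, for $t=(S_1,\ldots,S_k)\in T^k$, partition $I^k$, and the box of $t$ has size $\mu(t)$. If $t\notin L_0(Z)$, then every word of $Z$ avoids the box of $t$. Adding all such boxes to $Z$ gives an independent set of size $|Z|+|I|^k-\mu(L_0(Z))$. This size is at most $\Theta(G)^k=|I|^k$.
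\end{proof}

\subsection*{A guessing lemma}

Gao's product rests on a game in which each of two players sees one bit and guesses the bit of the other, and one of them is always right. We need the version for larger alphabets. This is the hat guessing game on a complete bipartite graph, solved by Butler, Hajiaghayi, Kleinberg and Leighton~\cite{butler}; see also~\cite{gg}. The same game is used to join blocks in the recent lower bound on multicolour Ramsey numbers~\cite{openai}. We include the known proof.

\begin{lemma}[\cite{butler}]\label{lem:hats}
For every finite nonempty set $H$ there are an integer $s\geq1$ and maps $f,g:H^s\to H^s$ such that, for all $x,y\in H^s$, some index $i$ satisfies $x_i=f(y)_i$ or $y_i=g(x)_i$.
\end{lemma}

\begin{proof}
Let $q=|H|$ and let $\psi_1,\ldots,\psi_s$ be all the maps $H^q\to H$, so that $s\geq q$. Put $f(y)_i=\psi_i(y_1,\ldots,y_q)$. Call $p\in H^q$ \emph{bad} for $x$ if $\psi_i(p)\neq x_i$ for all $i$. Any $q$ distinct words of $H^q$ are mapped onto $H$ by some $\psi_i$, so fewer than $q$ words are bad for $x$. List them as $p^1,\ldots,p^b$, put $g(x)_j=p^j_j$ for $j\leq b$, and choose the other entries of $g(x)$ arbitrarily. If $(y_1,\ldots,y_q)$ is not bad for $x$, then $x_i=f(y)_i$ for some $i$. If it equals $p^j$, then $y_j=g(x)_j$.
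\end{proof}

\subsection*{Deleting one colour}

The next lemma is the main step.

\begin{lemma}\label{lem:delete}
Let $L$ be a Hall system on a graph $K$, and let $w$ be a colour. Let $H$ be a nonempty set of vertices, each of which avoids some copy of $w$. Then $L'(v)=L(v)\setminus\{w\}$ is a Hall system on $K[H]$.
\end{lemma}

To prove it, we hide the letters of a word over $H$ in long windows filled with copies of $w$. There are many ways to place the letters, and different placements will give separated words. Their lists, however, have the same $w$-rich colour words in common, so these contribute little to Hall's inequality. To apply Lemma~\ref{lem:hats}, two placements must agree on $s$ windows in which to play the game. We arrange this by indexing the positions of a window by labels on the $s$-sets of windows that contain it.

\begin{proof}
For $v\in H$ fix a copy $A(v)$ of $w$ that $v$ avoids. Take $s,f,g$ from Lemma~\ref{lem:hats}. Let $n\geq s$ and let $Z$ be independent in $K[H]^{\boxtimes n}$. Write $L_{<s}(Z)$ for the set of words in $L(Z)$ that have fewer than $s$ entries equal to $w$. We first prove that
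\begin{equation}\label{eq:few}
    |Z|\leq\mu(L_{<s}(Z)).
\end{equation}

\emph{The construction.}
Let $\mathcal P$ be the family of all $s$-subsets of $[n]=\{1,\ldots,n\}$, with a fixed linear order. For $r\in[n]$ let $\mathcal P_r=\{P\in\mathcal P:r\in P\}$, with the inherited order. Fix an integer $M\geq1$. A \emph{labelling} is a map $\pi:\mathcal P\to[M]$, and $\pi_r$ denotes its restriction to $\mathcal P_r$. We work in the strong power of $K$ with coordinate set
\[
    \Lambda=\{(r,\sigma): r\in[n],\ \sigma:\mathcal P_r\to[M]\}.
\]
The coordinates with first entry $r$ form the $r$th \emph{window}. For $x\in Z$ and $P\in\mathcal P$, let $x_P\in H^s$ be the restriction of $x$ to $P$, read in increasing order.

For a labelling $\pi$ and $x\in Z$ we define a product set $\Phi(\pi,x)\subseteq V(K)^\Lambda$. Its factor at $(r,\pi_r)$ is $\{x_r\}$. For $\sigma\neq\pi_r$, let $P$ be the first member of $\mathcal P_r$ with $\sigma(P)\neq\pi(P)$, and let $r$ be the $i$th element of $P$. The factor at $(r,\sigma)$ is
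\[
    \begin{cases}
        A(g(x_P)_i)&\text{if }\pi(P)<\sigma(P),\\
        A(f(x_P)_i)&\text{if }\pi(P)>\sigma(P).
    \end{cases}
\]
Each $\Phi(\pi,x)$ is a product of independent sets, so it is independent. Its size is $c=\mu(w)^{|\Lambda|-n}$.

\emph{Separation.}
We claim that for $(\pi,x)\neq(\pi',y)$, every word of $\Phi(\pi,x)$ is separated from every word of $\Phi(\pi',y)$. If $\pi=\pi'$, then $x_r$ and $y_r$ are separated for some $r$, and we use the coordinate $(r,\pi_r)$.

Otherwise let $P$ be the first member of $\mathcal P$ on which $\pi$ and $\pi'$ differ, say $\pi(P)<\pi'(P)$. For every $r\in P$, the set $P$ is also the first member of $\mathcal P_r$ on which $\pi_r$ and $\pi'_r$ differ. So if $r$ is the $i$th element of $P$, the factors are as follows:
\[
\begin{array}{c|cc}
     & \text{at }(r,\pi_r) & \text{at }(r,\pi'_r)\\ \hline
    \Phi(\pi,x)  & \{x_r\}      & A(g(x_P)_i)\\
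    \Phi(\pi',y) & A(f(y_P)_i)  & \{y_r\}.
\end{array}
\]
By Lemma~\ref{lem:hats}, we can choose $i$ such that $x_r=f(y_P)_i$ or $y_r=g(x_P)_i$. Since $v$ avoids $A(v)$, the first column gives the separation in the former case and the second column in the latter. Hence the union $Z^*$ of all the sets $\Phi(\pi,x)$ is independent, and
\[
    |Z^*|=c\,M^{|\mathcal P|}\,|Z|.
\]

\emph{Counting colours.}
For $t\in L(Z)$ let $\Psi(\pi,t)$ be the colour word that has $t_r$ at $(r,\pi_r)$, for each $r$, and $w$ everywhere else. It has weight $c\,\mu(t)$, and every member of $L(Z^*)$ is of this form.

Suppose that $t$ has at least $s$ entries equal to $w$, and choose $P\in\mathcal P$ with $t_r=w$ for all $r\in P$. Then $\Psi(\pi,t)$ does not depend on the value $\pi(P)$. Indeed, the windows $r\in P$ contain only $w$, and for $r\notin P$ the restriction $\pi_r$ does not involve $P$. Such a $t$ therefore gives at most $M^{|\mathcal P|-1}$ distinct words $\Psi(\pi,t)$. As $L$ is a Hall system,
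\[
    c\,M^{|\mathcal P|}\,|Z|\leq\mu(L(Z^*))
    \leq c\,M^{|\mathcal P|}\mu(L_{<s}(Z))+c\,M^{|\mathcal P|-1}\mu(L(Z)).
\]
Dividing by $c\,M^{|\mathcal P|}$ and letting $M\to\infty$ proves~\eqref{eq:few}.

\emph{Taking powers.}
Now let $Y$ be a nonempty independent set in $K[H]^{\boxtimes k}$, for any $k\geq1$. Put $a=\mu(L'(Y))$ and $b=\mu(L(Y))\geq1$. The set $L'(Y)$ consists exactly of the words of $L(Y)$ in which $w$ does not occur. The integer $s$ depends only on $H$, so we may apply~\eqref{eq:few} to $Z=Y^d$ for every $d\geq s$. A word of $L_{<s}(Y^d)$ is a concatenation of $d$ words of $L(Y)$, fewer than $s$ of which contain $w$. Thus
\[
    |Y|^d\leq\sum_{j=0}^{s-1}\binom dj b^j a^{d-j}.
\]
This forces $a\geq1$, and then $|Y|^d\leq s(db)^s a^d$. Taking $d$th roots and letting $d\to\infty$ gives $|Y|\leq a$.
\end{proof}

\subsection*{One round of refinement}

Lemma~\ref{lem:delete} discards the vertices that cannot lose the colour $w$. To keep all vertices, we apply it in a strong power, once for each colour word. Call a list system \emph{certified} if every colour has a copy, and every vertex $v$ avoids some copy of each colour outside $L(v)$.

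\begin{lemma}\label{lem:round}
If $L$ is a certified Hall system on $G$, then so is $L^+$.
\end{lemma}

\begin{proof}
Until the last paragraph, copies are taken with respect to $L$. If $t\notin L^+(v)$, then $v$ avoids a copy of $t$. This follows from certification when $t\notin L(v)$, and from the definition of $L^+$ otherwise.

Fix $k\geq1$ and put $K=G^{\boxtimes k}$. The same statement holds in $K$:
\begin{equation}\label{eq:avoid}
    \text{if }x\in V(K)\text{ and }w\in T^k\setminus L^+(x),\text{ then $x$ avoids a copy of $w$ in $K$.}
\end{equation}
To see this, pick $i$ with $w_i\notin L^+(x_i)$. Take a copy of $w_i$ that $x_i$ avoids, take any copy of $w_j$ for each $j\neq i$, and form their product.

Let $Z$ be a nonempty independent set in $K$, and list the members of $T^k\setminus L^+(Z)$ as $w^1,\ldots,w^R$. Let $C_r$ be the set of all $x\in V(K)$ with $L(x)=\{w^r\}$. For $0\leq r\leq R$ put
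\[
    U_r=Z\cup C_{r+1}\cup\cdots\cup C_R,\qquad
    L^{(r)}(x)=L(x)\setminus\{w^1,\ldots,w^r\}.
\]
We show by induction that $L^{(r)}$ is a Hall system on $K[U_r]$. For $r=0$ this is inherited from $L$. Let $r\geq1$. Every $x\in U_r$ satisfies $w^r\notin L^+(x)$: for $x\in Z$ this is the choice of $w^r$, and for $x\in C_j$ with $j>r$ we have $L^+(x)\subseteq\{w^j\}$. By~\eqref{eq:avoid}, $x$ avoids a copy of $w^r$. That copy lies in $C_r\subseteq U_{r-1}$, and it is still a copy of $w^r$ with respect to $L^{(r-1)}$. Lemma~\ref{lem:delete}, applied to $K[U_{r-1}]$ with $H=U_r$ and $w=w^r$, completes the induction.

For $r=R$ we obtain $|Z|\leq\mu(L^{(R)}(Z))\leq\mu(L^+(Z))$. So $L^+$ is a Hall system.

In particular no list $L^+(v)$ is empty, so every copy with respect to $L$ is also a copy with respect to $L^+$. By the first paragraph, $L^+$ is certified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
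Suppose that $\Theta(G)=|I|$. Then $L_0$ is a Hall system by Lemma~\ref{lem:start}. It is certified, because each block $S$ is a copy of the colour $S$, and $S\notin L_0(v)$ means that $v$ avoids $S$. By Lemma~\ref{lem:round}, $L_\infty$ is a Hall system, and~\eqref{eq:capacity} gives the stated inequalities. Conversely, the inequality for $U=V(G)$ gives $\Theta(G)\leq\mu(T)=|I|$, and $\Theta(G)\geq|I|$ always holds.
\end{proof}

\section{Consequences of propagation}

\subsection*{Tuples with any number of transversals}

\begin{corollary}\label{cor:tuples}
Let $I$ be an independent set in $G$ and let $B\subsetneq I$. Let $U$ be the set of vertices that avoid $J\setminus B$ for at least one independent set $J\supseteq B$ with $|J|=|I|$. If $U$ is nonempty and $\Theta(G[U])>|B|$, then $\Theta(G)>|I|$.
\end{corollary}

\begin{proof}
Suppose that $\Theta(G)=|I|$. Use the blocks $S=I\setminus B$ and $B$, omitting $B$ if it is empty. The vertices of each set $J\setminus B$ avoid $B$ and have nonempty lists, so $J\setminus B$ is a copy of $S$ with respect to $L_0$. Hence $S\notin L_1(U)$, and Theorem~\ref{thm:main} gives $\Theta(G[U])\leq|B|$.
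\end{proof}

A valid tuple supplies two such sets $J$, one for each transversal, and an independent set $X\subseteq U$. Its product with itself has $|B|^2+2|S||X|$ words~\cite{gao,bpz}, which exceeds $|I|^2$ when $|X|>|B|+|S|/2$. Corollary~\ref{cor:tuples} allows any number of transversals and any excess over $|B|$. It uses only the first round of refinement.

\subsection*{A converse to Shannon's theorem}

In this subsection and the next, the blocks are single vertices. Call $v$ \emph{undecided} if $|L_\infty(v)|\geq2$, and put $Q_s=\{v:L_\infty(v)=\{s\}\}$ for $s\in I$. Since $L_\infty^+=L_\infty$,
\begin{equation}\label{eq:clique}
    Q_s\cup\{v\}\text{ is a clique whenever }s\in L_\infty(v).
\end{equation}

\begin{corollary}\label{cor:converse}
Let $I$ be a nonempty independent set in $G$. Suppose that the undecided vertices, if there are any, can be given distinct colours from their lists. Then the following are equivalent: $\Theta(G)=|I|$; no list $L_\infty(v)$ is empty; $\overline\chi(G)=|I|$.
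\end{corollary}

\begin{proof}
The first statement implies the second by Theorem~\ref{thm:main}. If no list is empty, add each undecided vertex to the set $Q_s$ of its chosen colour. Each $Q_s$ gains at most one vertex, so by~\eqref{eq:clique} we obtain a cover by $|I|$ cliques. The third statement implies the first by Shannon's bound.
\end{proof}

\begin{corollary}
If $G$ has no cycle of even length as a subgraph, then $\Theta(G)=\alpha(G)$ if and only if $\overline\chi(G)=\alpha(G)$.
\end{corollary}

\begin{proof}
Let $I$ be a maximum independent set. The edges $vs$, with $v$ undecided and $s\in L_\infty(v)$, form a bipartite subgraph of $G$, and hence a forest. Root each of its trees at a vertex of $I$. Every undecided vertex has at least two neighbours in this forest, so it has a child. Choosing one child for each gives distinct colours, and Corollary~\ref{cor:converse} applies.
\end{proof}

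\subsection*{Graphs of bounded degree}

\begin{corollary}
Let $G$ have $n$ vertices, maximum degree $\Delta$ and clique number $\omega\leq\Delta$. If $\alpha(G)<2n/(\Delta+\omega)$, then $\Theta(G)>\alpha(G)$.
\end{corollary}

\begin{proof}
Let $I$ be a maximum independent set and suppose that $\Theta(G)=|I|$. No list is empty, so every vertex can divide one unit equally among the colours on its list. The colour $s$ receives contributions only from $N_G[s]$. If $|Q_s|=\omega$, then by~\eqref{eq:clique} no undecided vertex contributes, and $s$ receives $\omega\leq(\Delta+\omega)/2$. Otherwise $|Q_s|\leq\omega-1$, and $s$ receives at most
\[
    |Q_s|+\tfrac12(\Delta+1-|Q_s|)\leq\tfrac12(\Delta+\omega).
\]
Hence $n\leq\alpha(G)(\Delta+\omega)/2$.
\end{proof}

Fajtlowicz~\cite{faj} proved that every graph satisfies $\alpha(G)\geq2n/(\Delta+\omega+1)$. The Petersen graph and the even cycles satisfy $\Theta(G)=\alpha(G)=2n/(\Delta+\omega)$, so the strict inequality in the hypothesis is needed.

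\subsection*{Powers of odd cycles}

Let $n\geq5$ and let $I$ be independent in $C_n^{\boxtimes d}$. Suppose that some $s\in I$ can be replaced by a neighbour $s+e$, so that $J=(I\setminus\{s\})\cup\{s+e\}$ is independent. Every word of the translate $J+e$ is separated from $s+e$, except for $s+2e$, which is separated from $s$. Corollary~\ref{cor:tuples}, with $B=I\setminus\{s\}$, gives $\Theta(C_n)^d>|I|$. Here there are only two transversals, so Gao's product gives the same conclusion.

The final tuples in~\cite{bpz} all have $S\neq\varnothing$. Hence none of the seven independent sets constructed there attains the capacity of its cycle.

\section{Limits of the theorem}\label{sec:limits}

Theorem~\ref{thm:main} does not extend to arguments with a case distinction. Let $G$ be the Petersen graph, whose vertices are the pairs from $[5]$, with disjoint pairs adjacent. Let $I=\{15,25,35,45\}$ and write $i$ for the colour $i5$. A vertex $ij$ with $i,j\leq4$ has list $[4]\setminus\{i,j\}$. If $12$ is given the colour $3$, then $14$ is forced to take the colour $2$ and $24$ the colour $1$, after which $34$ has no colour left. By symmetry, giving $12$ the colour $4$ fails as well. Nevertheless $\Theta(G)=4=|I|$~\cite{lovasz}.

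The theorem is qualitative. Its proof passes through very high powers, and we do not obtain new numerical bounds for odd cycles from it. It also leaves open whether $\Theta(C_n)$ is attained in a finite power for any odd $n\geq7$.

\end{document}
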